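# A Short Proof of the Off-Line Ratio Query Bound in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $N$ linear constraints in the plane with a common feasible point, and $M$ linear fractional functions. Each function is to be maximized after its own set of constraints has been deleted. The deleted sets are pairwise disjoint, and no denominator vanishes on its domain. Chen, Daescu, Dai, Katoh, Wu, and Xu showed that, for deleted sets of constant size, all the optimal values can be found in $O((M+N)\log N)$ time and $O(M+N)$ space. We give a short proof, in the real RAM model, that uses only sorting, bisection, and half-plane intersection. It needs no bound on the sizes of the deleted sets, and a standard perturbation extends it to degenerate and unbounded domains.

## 1 Introduction

Write a planar linear constraint $h$ as $a_h\cdot x\le b_h$, where $a_h\neq 0$ is its *normal*. Let $P(H)$ be the set of points satisfying all constraints in $H$. A *ratio* is a quotient of two affine functions. We study the following **off-line ratio query** (OLRQ) problem.

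**Problem 1** *The input is a list $C$ of $N\ge2$ constraints with $S=P(C)\neq\emptyset$, pairwise disjoint subsets $C_1,\ldots,C_M$ of $C$, and ratios $r_i=n_i/d_i$ such that $d_i$ has no zero on $S_i=P(C-C_i)$. For $i=1,\ldots,M$, compute*

$$\sup_{x\in S_i} r_i(x).$$

The supremum is the maximum value whenever one exists, and it may be $+\infty$. Constraints may be parallel, concurrent, or repeated. Time and space are measured on the real RAM.

The problem comes from the optimization of sums of ratios. Each iteration of the method of Falk and Palocsay [9] needs an upper bound for every term of the sum. Chen *et al.* [5] observed that in the plane these bounds form a single OLRQ instance. Their main result [5, Theorem 2.3] solves the OLRQ problem in $O((M+N)\log N)$ time and $O(M+N)$ space, for $N\ge M$ and $|C_i|=O(1)$. A journal version appeared as [6]; our comparison is with the text of [5].

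The algorithm of [5] computes several convex layers of the constraints [3]. It represents each $S_i$ as $S$ together with caps, which are grown from one layer to the next. It then finds antipodal vertices for all these polygons and uses them to guide a parametric search. One can also regard the problem as a sequence of deletions and reinsertions and turn to general dynamic convex hull structures [2], [10], but these are more elaborate still.

Our proof needs no layers, antipodal vertices, or dynamic structure, and it never builds $S_i$. We sort the constraints by the directions of their normals. The effect of deleting a side of $S$ is then confined to the stretch of the sorted list between the two neighboring sides. These stretches have total length at most $3N$, so each query can recompute its own stretches from scratch. This gives the bounds of [5] for Problem 1 as stated, without the restrictions on $M$ and $|C_i|$.

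Several ingredients are known. The view of $S_i$ as $S$ plus caps is from [5]. The closest counterpart of our count is in Sridhar and Svenning [13, Lemma 2(1)]: in a planar point set, a point can be exposed by deleting a single hull vertex for at most three choices of that vertex. They find the exposed points using the second convex layer. Lemma 2.2 builds on the familiar fact that the sides of a convex polygon visible from a point are consecutive. Logarithmic search on a convex polygon is classical [4], bisection for a local maximum is folklore, and the use of $n-\lambda d$ is standard in fractional programming [7]. Section 3 uses symbolic perturbation [8] and a symbolic bounding box [12]. Our contribution is to replace the layers by stretches of one sorted list, for all the deleted sets at once.

## 2 Ratio Queries on Bounded Domains.

This section treats *regular* instances, in which $S$ has nonempty interior and every $S_i$ is bounded. We handle one ratio on $S$ first, and then the deletions.

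The only geometric subroutine is textbook half-plane intersection [1, Section 4.2]. It computes the intersection of $s$ half-planes, bounded or not, with its vertices and sides in order, in $O(s\log s)$ time and $O(s)$ space. Its tests are signs of polynomials of bounded degree in the input coefficients.

Since $S_i$ is convex, $d_i$ has constant sign on it. Negating both $n_i$ and $d_i$ leaves $r_i$ unchanged, so we assume throughout that $d_i>0$ on $S_i$.

### 2.1 A Single Ratio over a Convex Polygon.

Let $K$ be a bounded convex polygon with nonempty interior, whose vertices $v_0,\ldots,v_{m-1}$ are stored in cyclic order in an array. Put $v_m=v_0$. Let $r=n/d$ be a ratio with $d>0$ on $K$. Call a vertex a *peak* if neither of its neighbors has a larger value of $r$. We find one as follows.

1. If $v_0$ is a peak, return it. Otherwise, reading the array in the opposite direction if necessary, we have $r(v_0)<r(v_1)$.
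2. Call an index $j$ *rising* if $r(v_0)\le r(v_j)<r(v_{j+1})$. Then $0$ is rising and $m-1$ is not. Bisect this interval, always keeping a rising left end and a non-rising right end, until the ends are $j-1$ and $j$. Return $v_j$.

**Lemma 2.1** *The search takes $O(\log m)$ time and returns a vertex $v$ with the following property. Every point $x$ with $d(x)>0$ and $r(x)>r(v)$ violates one of the two constraints defining the sides of $K$ at $v$. In particular, $v$ maximizes $r$ on $K$.*

**Proof.** The time bound is clear. At the end of step 2 we have $r(v_0)\le r(v_{j-1})<r(v_j)$. Since $j$ is not rising, $r(v_{j+1})\le r(v_j)$. So either step returns a peak $v$.

The affine function $g=n-r(v)\,d$ vanishes at $v$ and is nonpositive at both neighbors of $v$. Hence $g\le0$ on the whole wedge defined by the two constraints at $v$. A point $x$ as in the statement has $g(x)>0$, so it lies outside this wedge. ∎

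### 2.2 Sequence of Queries with Deleted Constraints.

We first compute $S$. For each side of $S$, choose one constraint whose boundary line contains that side, and call it an *edge constraint*. Let $E$ be the set of edge constraints.

Next, sort $C$ into a circular list by the directions of the normals, breaking ties arbitrarily. For $e\in E$, the *window* $W(e)$ is the stretch of this list that starts at the preceding edge constraint, passes through $e$, and ends at the following edge constraint. Both ends are included. An edge constraint lies in three windows and any other constraint lies in two, so

$$\sum_{e\in E}|W(e)|\le 3N. \tag{1}$$

For query $i$, define

$$W_i=\bigcup_{e\in E\cap C_i}W(e),\qquad Q_i=P(W_i-C_i).$$

The region $Q_i$ contains $S_i$ and may be much larger. However, the two regions agree beyond every deleted side.

**Lemma 2.2** *If a point $x$ violates an edge constraint in $C_i$, then $x\in S_i$ if and only if $x\in Q_i$.*

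**Proof.** Since $S_i\subseteq Q_i$, we need only show that $x\notin S_i$ implies $x\notin Q_i$. Consider

$$A=\{u\in\mathbb R^2:\ u\cdot x>u\cdot y\ \text{ for all } y\in S\}.$$

This is an intersection of open half-planes bounded by lines through the origin, so its directions form an arc of at most a half-circle. The constraints with normals in $A$ therefore form a block of consecutive entries of the list. This block has two properties.

* It contains every constraint $h$ violated by $x$, because $a_h\cdot x>b_h\ge a_h\cdot y$ for all $y\in S$.
* Every edge constraint $f$ in it is violated by $x$, because $a_f\cdot y=b_f$ for some $y\in S$.

Suppose $x\notin S_i$. Then $x$ violates both some $e\in E\cap C_i$ and some $h\in C-C_i$. Choose such a pair as close together in the block as possible. An edge constraint strictly between them would also be violated. It would give a closer pair, replacing $e$ if it belongs to $C_i$ and replacing $h$ otherwise. So there is none, and $h\in W(e)$. Thus $x$ violates a member of $W_i-C_i$, and $x\notin Q_i$. ∎

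Query $i$ is answered in three steps.

1. Run the search of Subsection 2.1 for $r_i$ on $S$, obtaining a vertex $v$. Let $F$ consist of those of the two edge constraints at $v$ that belong to $C_i$.
2. Compute the vertices of $Q_i$ by half-plane intersection.
3. The *candidates* are $v$ and the vertices of $Q_i$ that violate a member of $F$. Return a candidate with the largest value of $r_i$, together with that value.

**Theorem 2.3** *On a regular instance of Problem 1, this algorithm finds the maximum of every $r_i$ on $S_i$, and a point attaining it, in $O((M+N)\log N)$ time and $O(M+N)$ space.*

**Proof.** All candidates lie in $S_i$: for $v$ because $S\subseteq S_i$, and for the others by Lemma 2.2. It remains to show that some candidate is optimal.

By Lemma 2.1, applied to $S_i$, some vertex $p$ of $S_i$ is optimal. If $r_i(p)=r_i(v)$, we are done. Otherwise Lemma 2.1, applied to $S$, shows that $p$ violates an edge constraint $e$ at $v$. Since $p\in S_i$, we have $e\in C_i$, and so $e\in F$. All points near $p$ also violate $e$, so by Lemma 2.2 the regions $S_i$ and $Q_i$ coincide near $p$. Hence $p$ is a vertex of $Q_i$, and it is a candidate.

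The preprocessing takes $O(N\log N)$ time, and it includes labeling each constraint with the set $C_i$, if any, that contains it. Put $w_i=\sum_{e\in E\cap C_i}|W(e)|$. Query $i$ takes $O(|C_i|+(1+w_i)\log N)$ time. Since the $C_i$ are disjoint, $\sum_i|C_i|\le N$, and (1) gives $\sum_i w_i\le3N$. This proves the time bound. Each query uses $O(N)$ working space, which the next query reuses. ∎

## 3 Extension to Degenerate and Unbounded Domains.

In this section we reduce an arbitrary instance to a regular one. For $t>0$, relax every constraint to $a_h\cdot x\le b_h+1/t$. Also add the four constraints $-t\le x_1,x_2\le t$, which no query deletes. Call the resulting domains $S(t)$ and $S_i(t)$.

We use two standard facts about an affine function $g$ that is nonnegative on a nonempty polyhedron $P(H)$ [11, Chapter 7]. First, $g$ attains its minimum on $P(H)$. Second, by the affine form of Farkas' lemma,

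$$g(x)=c_0+\sum_{h\in H}c_h\,(b_h-a_h\cdot x)\qquad\text{for some constants } c_0,c_h\ge0.$$

Taking $H=C-C_i$, the second fact shows that

$$g\ge0\ \text{ on } S_i\quad\Longrightarrow\quad g\ge -c/t\ \text{ on } S_i(t), \tag{2}$$

where $c=\sum_h c_h$ does not depend on $t$.

**Lemma 3.1** *For all sufficiently large $t$, the modified instance is regular and $d_i>0$ on $S_i(t)$ for every $i$. Moreover,*

$$\lim_{t\to\infty}\ \max_{S_i(t)}r_i=\sup_{S_i}r_i .$$

**Proof.** Every $S_i(t)$ is bounded, and any fixed point of $S$ is interior to $S(t)$ for large $t$. Let $\delta>0$ be the minimum of $d_i$ on $S_i$. Applying (2) to $d_i-\delta$ gives $d_i\ge\delta/2$ on $S_i(t)$ for large $t$.

Let $\lambda=\sup_{S_i}r_i$. Each point of $S_i$ lies in $S_i(t)$ for all large $t$, so the lower limit of the maxima is at least $\lambda$. This settles the case $\lambda=+\infty$. If $\lambda$ is finite, applying (2) to $\lambda d_i-n_i$ gives $r_i\le\lambda+2c/(\delta t)$ on $S_i(t)$ for large $t$. So the upper limit is at most $\lambda$. ∎

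**Theorem 3.2** *Every instance of Problem 1 can be solved deterministically in $O((M+N)\log N)$ time and $O(M+N)$ space on the real RAM.*

**Proof.** Run the algorithm of Section 2 on the modified instance, treating $t$ as a symbol. Each quantity it tests or outputs is a rational function of bounded degree in a constant number of coefficients, and hence a rational function of bounded degree in $t$. Decide each test by the sign that this function has for all large $t$. That sign is read from the leading coefficients in $O(1)$ time.

Any finite part of this run agrees with the ordinary run for all sufficiently large real $t$. By Theorem 2.3 and Lemma 3.1, the run therefore ends within the stated bounds, and its $i$-th output value equals $\max_{S_i(t)}r_i$ for all large $t$. The limit of this rational function is found in $O(1)$ time from its degrees and leading coefficients. By Lemma 3.1, that limit is $\sup_{S_i}r_i$. ∎
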